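\documentclass[a4paper]{IEEEtran}
\usepackage{amsfonts,amsmath,amsthm,amssymb,url}

\def\|{\mskip1.5mu{|}\mskip1.5mu}
\def\H{\mathbf H}
\def\I{\mathbf I}
\newcommand\ing{\mathsf{ing}}
\newcommand\cA{\mathcal A}
\newcommand\cB{\mathcal B}
\newcommand\cT{\mathcal T}
\newcommand\eqdef{\stackrel{\mathrm{def}}{=}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{construction}{Construction}

\title{\bfseries\fontsize{17.4}{19}\selectfont
Stability of the Sum of Two Ingleton Expressions: A Telescoping Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Csirmaz (2026) found an infinite family of entropy inequalities for the sum
of two Ingleton expressions that share their first two arguments. The family
implies a stability theorem of Matveev and Romashchenko. We give a short
proof of it, with the same coefficients, which can be checked entirely by
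hand: one elementary inequality is applied to each Ingleton expression, and
the results telescope. The same method yields Csirmaz's three stability
estimates, under their original hypotheses, without the Ahlswede--K\"orner
lemma. It also proves the exponential family of inequalities that he left
open.
\end{abstract}

\section{Introduction}\label{sec:intro}

Dimensions of linear subspaces satisfy the Ingleton inequality
\cite{ingleton}, while entropies of random variables need not. They do
satisfy it when suitable conditional mutual informations vanish, and a
\emph{stability} theorem bounds the violation when these quantities are
merely small. Matveev and Romashchenko \cite{MR} proved four such theorems
using tropical probability spaces. Three of them also follow from infinite
families of entropy inequalities due to Mat\'u\v{s} \cite{Matus} and to
Dougherty, Freiling and Zeger \cite{DFZ}. For the fourth, which concerns the
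sum of two Ingleton expressions, no such family was known.

Csirmaz supplied the missing family in \cite[Theorem 11]{Cs}. His proof is
an induction on a stronger, seven-variable statement, in the style of the
proof of Mat\'u\v{s}'s inequalities (see \cite[Claim 42]{explore}). The
induction step makes a substitution in every variable and then invokes three
Shannon inequalities, two of them in seven variables, whose verification is
left to an automated prover. The same paper gives explicit versions of the
stability theorems \cite[Theorems 8--10]{Cs} by a separate argument, which
depends on the Ahlswede--K\"orner lemma.

Our aim is a direct proof of Csirmaz's family, stated below as Theorem
\ref{thm:main}. It uses the monotonicity of mutual information, the
subadditivity of entropy, and a telescoping sum. In more detail:
\begin{itemize}
\item The family is proved for all values of its parameter. There is no
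strengthened induction hypothesis, and no step is left to a computer.
\item The three stability estimates of \cite{Cs} follow by the same method,
under the same hypotheses and with no loss in the constants.
\item Summing with binomial weights proves the exponential family
\cite[Eq.~(4)]{Cs}, which was checked there numerically for $k\le 9$ and
posed as an open problem.
\end{itemize}

The tools have close predecessors. Lemma \ref{lemma:key} is a form of the
MMRV inequality \cite{MMRV} that retains two non-negative terms; a version
with a different error term is \cite[Eq.~(2)]{Cs}. Conditionally independent
copies go back to Zhang and Yeung \cite{ZY}. The idea of conditioning on
more and more copies and following the change in mutual information is taken
from \cite[Lemma E]{MR} and \cite[Lemma 7]{Cs}; the former attributes the
underlying construction to \cite{Matus}. E.~P.~Csirmaz and L.~Csirmaz
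\cite{five} take many copies over a fixed pair, as we do, and obtain
inequalities for a single Ingleton expression indexed by sets of lattice
points. We claim no novelty for these tools or for their consequences for a
single Ingleton expression. The simplification comes from one observation: a
term left over by the first Ingleton expression is exactly the term needed
to bound the second.

Section \ref{sec:defs} fixes the notation, and Section
\ref{sec:construction} presents the construction and the lemma. Section
\ref{sec:stab} begins with the proof of the main theorem and continues with
the further results. Section \ref{sec:conc} contains closing remarks.

\section{Notation}\label{sec:defs}

Random variables take finitely many values, and juxtaposition denotes a
tuple of them. We write $\H$ for entropy, and $\I(u,v)$ and $\I(u,v\|w)$ for
mutual information and its conditional version. The \emph{Ingleton
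expression} is
$$
  \ing(x,y,a,b)\eqdef -\I(x,y)+\I(x,y\|a)+\I(x,y\|b)+\I(a,b).
$$
Expanded into entropies, it equals
\begin{align}\label{eq:ten}
  &\H(xy)+\H(xa)+\H(xb)+\H(ya)+\H(yb)\\
  &~~-\H(x)-\H(y)-\H(ab)-\H(xya)-\H(xyb).\nonumber
\end{align}
Conditioning every term on $z$ gives the expression $\ing(x,y,a,b\|z)$.
Throughout, $x,y,a,b,c,d$ have an arbitrary joint distribution, and we put
\begin{align*}
  \Delta(z)&\eqdef\I(x,z\|y)+\I(y,z\|x),\\
  \cA&\eqdef\Delta(a),\qquad \cB\eqdef\Delta(b),\\
  \cT&\eqdef\ing(x,y,a,b)+\ing(x,y,c,d).
\end{align*}

An \emph{entropy inequality} is a linear inequality among joint entropies
that holds for every distribution. By continuity it also holds at
\emph{almost entropic} points, the limits of entropy vectors. Each stability
estimate below is obtained by substituting its hypotheses into entropy
inequalities, so these estimates hold at almost entropic points as well.

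\section{The construction}\label{sec:construction}

\begin{construction}\label{con:z}
Given the value of $xy$, draw $a_1,a_2,\dots$ from the conditional
distribution of $a$, and $b_1,b_2,\dots$ from that of $b$, independently of
one another and of $abcd$. For $i,j\ge0$ let
$$
   z_{i,j}=a_1\dots a_i\,b_1\dots b_j,
$$
where $z_{0,0}$ is constant, and let $t_{i,j}=\I(x,y\|z_{i,j})$. Then
\begin{itemize}
\item[a)] $\I(z_{i,j},abcd\|xy)=0$;
\item[b)] $\I(x,y\|az_{i,j})=t_{i+1,j}$ and $\I(x,y\|bz_{i,j})=t_{i,j+1}$;
\item[c)] $\Delta(z_{i,j})\le i\cA+j\cB$.
\end{itemize}
\end{construction}

\begin{proof}
Point a) holds by definition. For b), replacing $a_{i+1}$ by $a$ does not
change the distribution of $xyz_{i+1,j}$, and replacing $b_{j+1}$ by $b$
does not change that of $xyz_{i,j+1}$. For c), write
$$
   \Delta(z)=\H(z\|x)+\H(z\|y)-2\,\H(z\|xy).
$$
The first two terms are subadditive over the components of $z_{i,j}$. The
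last one is additive, as the components are independent given $xy$.
\end{proof}

The other ingredient rests on the fact that conditioning on such a variable
$z$ raises the Ingleton expression by at most $\Delta(z)$.

\begin{lemma}\label{lemma:key}
If $\I(z,ab\|xy)=0$, then
$$
  \ing(x,y,a,b)+\I(x,y\|z)+\Delta(z)\ge\I(x,y\|az)+\I(x,y\|bz).
$$
\end{lemma}

\begin{proof}
For $J\subseteq\{x,y,a,b\}$ let $h(J)=\I(J,z)$. This function is monotone,
and by assumption
$$
   h(xy)=h(xya)=h(xyb)=h(xyab).
$$
Since $h(J)=\H(J)-\H(J\|z)$, the difference between the Ingleton expression
and its conditional version is (\ref{eq:ten}) with $h$ in place of $\H$.
Adding $\Delta(z)=2h(xy)-h(x)-h(y)$, we obtain
\begin{align*}
  &\ing(x,y,a,b)-\ing(x,y,a,b\|z)+\Delta(z)\\
  &~~=[h(xa)-h(x)]+[h(xb)-h(x)]+[h(ya)-h(y)]\\
  &~~~~~~+[h(yb)-h(y)]+[h(xyab)-h(ab)].
\end{align*}
Each bracket is non-negative by monotonicity. It remains to drop the
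non-negative term $\I(a,b\|z)$ from $\ing(x,y,a,b\|z)$.
\end{proof}

\section{Stability of the Ingleton inequality}\label{sec:stab}

Apply Lemma \ref{lemma:key} with $z=z_{i,j}$, first to the pair $a,b$ and
then to the pair $c,d$. In the second case bound the right-hand side from
below by zero. By Construction \ref{con:z}, for all $i,j\ge0$ we get
\begin{align}
 \ing(x,y,a,b)+t_{i,j}+i\cA+j\cB&\ge t_{i+1,j}+t_{i,j+1},\label{eq:ab}\\
 \ing(x,y,c,d)+t_{i,j}+i\cA+j\cB&\ge 0.\label{eq:cd}
\end{align}

\begin{theorem}[Csirmaz {\cite[Theorem 11]{Cs}}]\label{thm:main}
For all jointly distributed $x,y,a,b,c,d$ and every integer $k\ge1$,
\begin{align*}
  &\ing(x,y,a,b)+\ing(x,y,c,d)+\I(x,b\|y)+\I(y,b\|x)\\
  &~~+(1/k)\,\I(x,y)+(k-1)\big(\I(x,a\|y)+\I(y,a\|x)\big)\ge0.
\end{align*}
\end{theorem}

\begin{proof}
Add (\ref{eq:ab}) at $(i,0)$ and (\ref{eq:cd}) at $(i,1)$. The term
$t_{i,1}$ cancels, leaving
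$$
   \cT+\cB+2i\cA\ge t_{i+1,0}-t_{i,0}.
$$
Summing over $i=0,\dots,k-1$ gives
$$
   k(\cT+\cB)+k(k-1)\cA\ge t_{k,0}-t_{0,0}\ge-\I(x,y).
$$
Divide by $k$.
\end{proof}

In particular, if $\cA\le(1/k^2)\,\I(x,y)$ and $\cB\le(1/k)\,\I(x,y)$, then
$\cT\ge-(3/k)\,\I(x,y)$. As noted in \cite{Cs}, Theorem 9 of that paper,
which has the constant $5/k$, follows in this way.

The proof of the main theorem is now complete. We use the same tools to
recover the two remaining estimates of \cite{Cs} and to prove the family
proposed there. The next theorem contains \cite[Theorem 8]{Cs}, where the
constant is $3/k$. It is a variant of Mat\'u\v{s}'s inequalities
\cite{Matus}.

\begin{theorem}\label{thm:single}
Let $\mathcal E$ be either $\ing(x,y,a,b)$ or $\ing(x,a,y,b)$. For every
integer $k\ge1$,
$$
   \mathcal E+\frac1k\,\I(x,y)+\frac{k-1}2\,\cA\ge0.
$$
Thus $\cA\le(1/k^2)\,\I(x,y)$ implies $\mathcal E\ge-\frac3{2k}\,\I(x,y)$.
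\end{theorem}

\begin{proof}
It is enough to show
\begin{equation}\label{eq:step}
   \mathcal E+i\cA\ge t_{i+1,0}-t_{i,0}
\end{equation}
and to sum over $0\le i<k$. For the first expression this follows from
(\ref{eq:ab}), since $t_{i,1}\ge0$. For the second, let $z=z_{i,0}$ and
compute as in Lemma \ref{lemma:key}:
\begin{align*}
  &\ing(x,a,y,b)-\ing(x,a,y,b\|z)+\Delta(z)\\
  &~~=[h(xa)-h(x)]+[h(xb)-h(x)]\\
  &~~~~~~+[h(ya)-h(y)]+[h(ab)-h(a)]\\
  &~~~~~~+[h(xyab)-h(yb)]+[h(xyab)-h(xab)]\ge0.
\end{align*}
Furthermore,
\begin{align*}
  \ing(x,a,y,b\|z)&\ge\I(x,a\|yz)-\I(x,a\|z)\\
                  &=\I(x,y\|az)-\I(x,y\|z),
\end{align*}
where the equality compares the two chain rule expansions of $\I(x,ay\|z)$.
Points b) and c) of Construction \ref{con:z} now give (\ref{eq:step}).
\end{proof}

Theorem \ref{thm:main} used (\ref{eq:ab}) only for $j=0$. Using it for all
$j$ gives the following inequality, which is \cite[Eq.~(4)]{Cs} with the
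multiples of $\cA$ and $\cB$ collected.

\begin{theorem}\label{thm:exp}
For all jointly distributed $x,y,a,b,c,d$ and every integer $k\ge1$,
\begin{align*}
  (2^k-1)\,\cT+\I(x,y\|a)&+(k+1)(2^k-1)\,\cA\\
     &+\big((k-1)2^k+1\big)\,\cB\ge0.
\end{align*}
\end{theorem}

\begin{proof}
For $n\ge0$ define
\begin{align*}
  s_n&=\sum_{j=0}^n\binom nj\,t_{n+1-j,\,j},\\
  e_n&=\sum_{j=0}^n\binom nj\big((n+1-j)\cA+j\cB\big)\\
     &=2^n\cA+n2^{n-1}(\cA+\cB).
\end{align*}
Add the instances of (\ref{eq:ab}) at $(n+1-j,j)$, $0\le j\le n$, with
weights $\binom nj$. By Pascal's rule the result is
$$
   2^n\,\ing(x,y,a,b)+s_n+e_n\ge s_{n+1}.
$$
As $s_0=\I(x,y\|a)$, summing over $0\le n<k$ yields
$$
   (2^k-1)\,\ing(x,y,a,b)+\I(x,y\|a)+\sum_{n=0}^{k-1}e_n\ge s_k.
$$
Next add the instances of (\ref{eq:cd}) at $(k+1-j,j)$, $1\le j\le k$, with
weights $\binom kj$. In place of the instance $j=0$, add $t_{k+1,0}\ge0$.
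This gives
$$
   (2^k-1)\,\ing(x,y,c,d)+s_k+e_k-(k+1)\cA\ge0.
$$
The theorem is the sum of the last two inequalities, because $s_k$ cancels
and
\[
   \sum_{n=0}^ke_n=(k+1)2^k\cA+\big((k-1)2^k+1\big)\cB.\qedhere
\]
\end{proof}

The first bound in the last theorem is the consequence of this family
anticipated in \cite{Cs}. The second is \cite[Theorem 10]{Cs}.

\begin{theorem}\label{thm:log}
Let $k\ge1$ be an integer, and assume that both $\cA$ and $\cB$ are at most
$2^{-k}\,\I(x,y)$. Then
\begin{align*}
   \ing(x,y,a,b)+\ing(x,y,c,d)&\ge-\frac{2k+1}{2^k-1}\,\I(x,y),\\
   \ing(x,y,a,b)&\ge-\frac{3k}{2^k}\,\I(x,y).
\end{align*}
\end{theorem}

\begin{proof}
Insert $\I(x,y\|a)\le\I(x,ya)\le\I(x,y)+\cA$ into Theorem \ref{thm:exp}. The
coefficients of $\cA$ and $\cB$ are then positive, and their sum is
$2k\cdot2^k-k+1\le2k\cdot2^k$. Therefore
$$
   (2^k-1)\,\cT+(2k+1)\,\I(x,y)\ge0,
$$
which is the first bound. For the second, choose $c=a$ and $d=b$, and use
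$2(2^k-1)\ge2^k$ and $2k+1\le3k$.
\end{proof}

\section{Conclusion}\label{sec:conc}

Both the family proved in \cite{Cs} and the family conjectured there are
non-negative combinations of (\ref{eq:ab}), (\ref{eq:cd}) and the trivial
bounds $t_{i,j}\ge0$. The first uses two rows of the $(i,j)$ lattice, and
the second uses a triangle. When both $\cA$ and $\cB$ are at most
$\epsilon\,\I(x,y)$, with $0<\epsilon\le1/2$, Theorem \ref{thm:log} with
$k=\lfloor\log_2(1/\epsilon)\rfloor$ lowers the error factor for the sum of
the two Ingleton expressions from the $O(\sqrt\epsilon)$ of
\cite[Theorem D]{MR} to $O(\epsilon\log(1/\epsilon))$. We do not know
whether this order is optimal.

\end{document}
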